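# A Short Proof of the Margin Bound for Ordered Weighted Pairwise Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered weighted pairwise classification evaluates a ranked list by an ordered weighted average (OWA) of its pairwise errors. Usunier, Buffoni and Gallinari (2009) bounded the expectation of this error by an empirical margin error plus a covering-number term. We give a shorter, self-contained proof of their theorem, with the same hypotheses and constants. The original argument estimates how far the error moves when a function is perturbed. Ours needs only the direction of the move: lowering a function cannot remove an error. The theorem then follows from Hoeffding's inequality, which we also prove, by one chain of three inequalities. A variant of this chain gives a stronger bound in terms of packing numbers.

## 1. Introduction

We study the generalization error of ranking functions learned from pairwise comparisons. In document retrieval, a comparison fails when a relevant document does not score above an irrelevant one. Usunier et al. (2009) combine these failures with an OWA operator (Yager, 1988), so that the first positions lost can be made to cost the most. Their main theoretical result, Theorem 4 of that paper, guarantees a small generalization error when the training pairs have large margins.

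Margin bounds of this kind are usually obtained in one of two ways. The first replaces the error by a Lipschitz loss and controls the complexity of the resulting class (Koltchinskii & Panchenko, 2002). The second keeps the error and replaces each function by a member of a finite cover (Bartlett, 1998). Usunier et al. take the second route. They bound the cost of the replacement with two perturbation inequalities and a decomposition over the pairs of a list, and then show that every term vanishes.

In this note, we show that none of these estimates is needed. Asking for a margin $\gamma$ amounts to replacing $h$ by $h-\gamma$. Once the cover is shifted down, one of its members lies between these two functions, and so does its error. The ingredients are classical, and section 5 gives their origin.

Section 2 fixes the setting, and section 3 contains the whole proof. Section 4 gives two extensions, on which the proof does not depend. Section 5 compares the argument with earlier ones.

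## 2. Framework

### 2.1. Notations and Definitions

Let $\mathcal H$ be a nonempty class of measurable real-valued functions on a space $\mathcal Z$, and let $\mu$ be a probability measure on $\mathcal Z^n$. In an observation $\mathbf z=(z_1,\dots,z_n)$, each $z_j$ represents a (relevant, irrelevant) pair, and $h(z_j)$ represents the difference of its two scores. The coordinates of $\mathbf z$ may be dependent. The training set $S$ consists of $m$ independent observations with law $\mu$. We write $\hat{\mathbb E}_{\mathbf z\sim S}$ for the average over $S$, and $\mathrm I$ for the indicator function. Inequalities between functions are pointwise.

**Definition 1 (OWA operator (Yager, 1988))** *Fix non-negative weights $\alpha_1,\dots,\alpha_n$ with sum $1$. If $t_{(1)}\ge\dots\ge t_{(n)}$ are the sorted entries of $\mathbf t\in\mathbb R^n$, then $\operatorname{owa}_j t_j=\sum_{j=1}^n\alpha_j t_{(j)}$.*

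We do not require the weights to be non-increasing.

**Definition 2** *An $\eta$-cover of $\mathcal H$ is a set $\mathcal G\subset\mathcal H$ such that each $h\in\mathcal H$ satisfies $\|h-g\|_\infty\le\eta$ for some $g\in\mathcal G$. The covering number $\mathcal N(\mathcal H,\eta)$ is the least size of such a set.*

### 2.2. The ranking error

Sorting a binary vector puts its ones first. The ranking error of any measurable $f:\mathcal Z\to\mathbb R$ is therefore

$$\mathtt{err}(f,\mathbf z)\stackrel{def}{=}\operatorname{owa}_j \mathrm I\big(f(z_j)\le0\big)=\alpha_1+\dots+\alpha_k,\qquad k=\#\{j: f(z_j)\le 0\}.$$

This number lies in $[0,1]$. Since lowering $f$ cannot decrease $k$,

$$f\le f'\quad\Longrightarrow\quad \mathtt{err}(f',\mathbf z)\le\mathtt{err}(f,\mathbf z)\ \text{ for all }\mathbf z. \tag{1}$$

We set $R(f)=\mathbb E_{\mathbf z\sim\mu}\,\mathtt{err}(f,\mathbf z)$ and $\hat R(f)=\hat{\mathbb E}_{\mathbf z\sim S}\,\mathtt{err}(f,\mathbf z)$.

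## 3. Margin-based error bound

We use one concentration inequality. Its standard proof is included so that this section relies on no outside result from learning theory.

**Proposition 1 (Hoeffding, 1963)** *Let $X_1,\dots,X_m$ be i.i.d. in $[0,1]$ with mean $p$, and let $\varepsilon\ge0$. Then $\mathbb P\big(p>\frac1m\sum_i X_i+\varepsilon\big)\le e^{-2m\varepsilon^2}$.*

**Proof** Let $\psi(\lambda)=\ln\mathbb E\,e^{\lambda(p-X_1)}$. As $X_1$ is bounded, we may differentiate under the expectation. We find that $\psi(0)=\psi'(0)=0$, and that $\psi''(\lambda)$ is the variance of $X_1$ under the probability with density $e^{\lambda(p-X_1)-\psi(\lambda)}$. This variance is at most $1/4$, because $|X_1-\frac12|\le\frac12$. Hence $\psi(\lambda)\le\lambda^2/8$. For $\lambda=4\varepsilon$, Markov's inequality and independence bound the probability by $e^{m(\psi(\lambda)-\lambda\varepsilon)}\le e^{-2m\varepsilon^2}$. □

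**Theorem 2 (Usunier et al., 2009, Theorem 4)** *For any $\gamma>0$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S$, every $h\in\mathcal H$ satisfies*

$$\mathop{\mathbb E}_{\mathbf z\sim\mu}\operatorname{owa}_j \mathrm I\big(h(z_j)\le0\big)\ \le\ \mathop{\hat{\mathbb E}}_{\mathbf z\sim S}\operatorname{owa}_j \mathrm I\big(h(z_j)\le\gamma\big)+\sqrt{\frac{\ln\big(\mathcal N(\mathcal H,\gamma/2)/\delta\big)}{2m}}.$$

Writing $\varepsilon$ for the square root, the claim reads $R(h)\le\hat R(h-\gamma)+\varepsilon$. It is trivial unless $N=\mathcal N(\mathcal H,\gamma/2)$ is finite.

**Proof** Take a $\gamma/2$-cover of size $N$ and subtract $\gamma/2$ from each of its members. Call the resulting set $\mathcal U$. By proposition 1 and a union bound, with probability at least $1-Ne^{-2m\varepsilon^2}=1-\delta$, all $u\in\mathcal U$ satisfy $R(u)\le\hat R(u)+\varepsilon$.

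Each $h\in\mathcal H$ has some $u\in\mathcal U$ with $h-\gamma\le u\le h$. On the event above, (1) gives

$$R(h)\ \le\ R(u)\ \le\ \hat R(u)+\varepsilon\ \le\ \hat R(h-\gamma)+\varepsilon.\qquad\square \tag{2}$$

Some form of the probabilistic step is unavoidable. For $n=1$, $\gamma=1/2$ and a finite class of $\pm1$-valued functions, the theorem is exactly Hoeffding's bound for a finite set of classifiers. The chain (2) is all that the proof adds to the finite-class argument.

## 4. Extensions

### 4.1. Application to learning to rank

Theorem 2 concerns lists with one relevant element and a fixed length. Usunier et al. (2009, footnote 4) indicate, without details, that general lists can be treated similarly. Here they need no further argument, because the proof uses only that $\mathtt{err}$ is measurable in the observation, lies in $[0,1]$, and satisfies (1).

Let an observation consist of finite nonempty lists $\mathbf y$ and $\bar{\mathbf y}$ of relevant and irrelevant elements, of any lengths. For a function $h$ on pairs, put

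$$\mathtt{err}\big(h,(\mathbf y,\bar{\mathbf y})\big)=\frac1{|\mathbf y|}\sum_{y\in\mathbf y}\ \operatorname*{owa}_{\bar y\in\bar{\mathbf y}}\ \mathrm I\big(h(y,\bar y)\le0\big),$$

where the weights may depend on $|\bar{\mathbf y}|$. Each term has the three properties, so their average does too. The bound $R(h)\le\hat R(h-\gamma)+\varepsilon$ thus holds unchanged. For a class $\mathcal F$ of score functions, one takes $\mathcal H=\{(y,\bar y)\mapsto f(y)-f(\bar y): f\in\mathcal F\}$.

### 4.2. From covers to packings

The first step of (2) needs only $R(h)\le R(u)$. We can arrange this, up to an arbitrarily small slack, by choosing $u$ to have a large generalization error.

Let $\mathcal M(\mathcal H,\gamma)$ be the supremum of the sizes of the subsets of $\mathcal H$ whose members are pairwise more than $\gamma$ apart in $\|\cdot\|_\infty$. A ball of radius $\gamma/2$ contains at most one member of such a subset, so $\mathcal M(\mathcal H,\gamma)\le\mathcal N(\mathcal H,\gamma/2)$.

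**Theorem 3** *Theorem 2 remains true with $\mathcal M(\mathcal H,\gamma)$ in place of $\mathcal N(\mathcal H,\gamma/2)$.*

**Proof** Assume that $M=\mathcal M(\mathcal H,\gamma)$ is finite, let $\varepsilon=\sqrt{\ln(M/\delta)/(2m)}$, and fix $\eta>0$. Starting from $\mathcal H$, repeat the following step while functions remain. Select a remaining $u$ such that $R(u)$ is within $\eta$ of the supremum of $R$ over the remaining functions. Then delete every $h$ with $\|h-u\|_\infty\le\gamma$.

The selected functions are pairwise more than $\gamma$ apart, so there are at most $M$ of them. They do not depend on $S$. By proposition 1, they all satisfy $R(u)\le\hat R(u)+\varepsilon$ on an event $A_\eta$ of probability at least $1-\delta$.

If $h$ was deleted when $u$ was selected, then $R(h)\le R(u)+\eta$ and $h-\gamma\le u$. On $A_\eta$, therefore,

$$R(h)-\eta\ \le\ R(u)\ \le\ \hat R(u)+\varepsilon\ \le\ \hat R(h-\gamma)+\varepsilon .$$

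The event $\bigcap_{k\ge1}\bigcup_{i\ge k}A_{1/i}$ has probability at least $1-\delta$. On it, these inequalities hold for arbitrarily small $\eta$, which proves the claim. □

The improvement can turn a vacuous bound into a finite one, even if the centers of a cover are allowed outside $\mathcal H$. On $\mathcal Z=\mathbb N$, fix any function $f$ and let $\mathcal H$ consist of

$$h_{ab}(z)=f(z)+\gamma\,\mathrm I(z=a)-\gamma\,\mathrm I(z=b),\qquad a<b.$$

Two such functions are more than $\gamma$ apart exactly when the second index of one is the first index of the other. Three pairwise separated functions would have first indices $a_1<a_2<a_3$, with both $b_1=a_2$ and $b_1=a_3$. This is impossible, so $\mathcal M(\mathcal H,\gamma)=2$.

On the other hand, a cover by finitely many balls of radius $\gamma/2$ colors each pair $a<b$ by a ball containing $h_{ab}$. Every finite coloring of the pairs of $\mathbb N$ has a monochromatic triangle $a<b<c$ (Ramsey, 1930). One ball would then contain $h_{ab}$ and $h_{bc}$, which are $2\gamma$ apart. Hence no finite cover exists.

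## 5. Related work

The only earlier proof of theorem 2 that we know is the sketch of Usunier et al. (2009). We keep its $\gamma/2$-cover and its finite-class bound at margin $\gamma/2$, which appears here as a shift. The rest of that sketch uses:

- a positive-part inequality for OWA operators, stated without proof (their equation (9));
- a perturbation inequality for indicators (their equation (10));
- two estimates over the $n$ true and $n$ empirical marginals (their equation (11)).

All three are replaced by the counting observation (1). We also need neither the convexity of the operator nor the rearrangement inequality.

Passing through a cover element at half the margin is a standard step in binary classification (Bartlett, 1998; Anthony & Bartlett, 1999, chapter 10). There it is combined with symmetrization, which permits covers of finite samples but gives different constants. Bounding a function on one side by a member of a fixed finite set is the principle of bracketing (van der Vaart & Wellner, 1996, section 2.4; Zhang, 2023, chapter 3). The proof in section 3 applies these known ideas, and its contribution is to show that the OWA bound needs nothing else.

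For ranking, Rudin and Schapire (2009) prove a margin bound with $L_\infty$ covering numbers for the average pairwise error. Tewari and Chaudhuri (2015) treat Lipschitz losses on lists through Rademacher complexities and an entropy integral. These results concern other losses or other complexity terms, and do not directly give the statement of theorem 2.

The comparison of packing and covering numbers goes back to Kolmogorov and Tikhomirov (1959), and building a packing greedily is standard. Theorem 3 orders the greedy choices by generalization error. We have not seen this used for a margin bound. The example that follows it encodes the shift graph of Erdős and Hajnal (1968).

## 6. Conclusion

The margin bound for ordered weighted pairwise classification rests on two properties of the ranking error: it is bounded, and it is monotone. They reduce the theorem to Hoeffding's inequality in one line. The same line handles general lists and, with another choice of the intermediate function, gives a bound in terms of packing numbers.
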